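# ON THE JAMMING OF REDUCED GRADIENT METHODS AT SINGULAR BASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The reduced gradient method of Mukai and Polak changes to gradient projection when the determinant of the basis falls below a fixed threshold. We ask whether, for typical problems, it would suffice to change only when the basis is exactly singular. It would not. For every choice of the parameters there is an open set of smooth problems, with four degrees of freedom, on which the resulting method has no Kuhn-Tucker accumulation point from an open set of initial points.

With two degrees of freedom and exact restoration, the answer depends on the backtracking ratio $\beta$ of the Armijo rule. Suppose that the first trial step is log-uniformly randomized and that restorations longer than half the step are rejected. Then, on generic regular problems with bounded level sets, all accumulation points are Kuhn-Tucker points with probability one if $\beta\le 1/3$, and with positive probability if $\beta<1/2$. Neither constant can be increased.

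## 1. Introduction

The method of Mukai and Polak [7] takes the largest variables as basic, following Zangwill [11] and Luenberger [5]. With nonlinear constraints this basis may be singular. The method therefore contains a guard: it uses gradient projection wherever a basis determinant is below a fixed threshold. We call the method *unguarded* if it does so only at exactly singular bases. Since such bases typically occur on a hypersurface, one might expect the guard to matter only for exceptional problems or initial points.

We show that this is false. With four degrees of freedom, the unguarded method fails on an open set of problems and initial points, for all parameter values, with exact or truncated restoration (Theorem 5). The iterates switch between two bases which become singular together.

With two degrees of freedom and exact restoration, the backtracking ratio $\beta$ decides the matter, whatever the Armijo slope $\alpha$ may be. Call a run successful if all its accumulation points are Kuhn-Tucker points. For the algorithm of Sec. 3, under the regularity hypotheses of [7] and with bounded level sets, Theorems 3 and 4 give the following.

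| Ratio | Outcome with a random first trial step |
|---|---|
| $\beta\le 1/3$ | On generic problems, success has probability one. |
| $1/3<\beta<1/2$ | On generic problems, success has positive probability. On an open set of problems, suitable initial points make it arbitrarily small. |
| $\beta>1/2$ | On an open set of problems and initial points, failure is certain. This also holds for the fixed first trial step of [7]. |

We do not settle the case of three degrees of freedom. With two, we leave open whether failure can be certain on an open set when $\beta=1/2$, or when $\beta<1/2$ and the first trial step is fixed.

The closest earlier work known to us is that of Byrd, Marazzi and Nocedal [2], on Newton iterations attracted to nonstationary points with singular Jacobian. Other examples of false convergence are due to Wolfe [10], Wächter and Biegler [9], and Mascarenhas [6]. In ours the data are smooth, the constraint Jacobian has full rank and no bound is approached. Asl and Overton [1] showed that $\alpha$ can decide whether gradient descent fails on a nonsmooth function. The idea that random step lengths break up zigzagging appears, for quadratics, in [8] and [4]. We know of no earlier robust jamming result of this kind for reduced gradient methods, nor of the two thresholds for $\beta$.

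Throughout, $c$ and $C$ denote positive constants which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## 2. Recursion Model

In this section we study a planar recursion which, as Sec. 3 shows, governs the method near a singular basis. The variable $F$ stands for the cost in excess of that at the singular point, and $\sigma$ for the displacement from the floor of a narrow valley.

The data are $\beta\in(0,1)$, constants $K>0$ and $A>\max\{B,0\}$, and a continuous function $M$ on $\mathbb R$ with $M(v)\asymp 1+v^2$. We write $M_0=M(0)$. For $F>0$, $\sigma\neq0$, let
$$v=F/\sigma,\qquad X=F(v^{-2}+v^2).$$

**Definition 1:** A transition $(F,\sigma)\to(F',\sigma')$, with $F>0$ and $\sigma\ne0$, is an *$\eta$-step* with gain $\hat M$ and factor $w$ if, for $\mu=w\hat M$,
$$(1-\eta)\beta\le w\le 1+\eta, \tag{1}$$
$$K^{-1}\le \hat M/(1+v^2)\le K,\qquad |\hat M-M(v)|\le\eta\ \text{ if } |v|\le 1/\eta, \tag{2}$$
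$$|\sigma'-(1-\mu)\sigma|\le K(\mu\sigma)^2,\qquad |\mu\sigma|\le\eta, \tag{3}$$
$$|F-F'-(A/w-B)(\mu\sigma)^2|\le\eta(\mu\sigma)^2. \quad\square\tag{4}$$

For small $\eta$, every $\eta$-step satisfies
$$|\mu\sigma|\ge c(F+|\sigma|),\qquad F-F'\asymp(\mu\sigma)^2\asymp FX. \tag{5}$$

**Assumption 1:** The sequence $(F_k,\sigma_k)$ is adapted to a filtration $\{\mathcal F_k\}$, and $\zeta$ is a stopping time with $F_k>0$ for $k<\zeta$. Whenever $k+1<\zeta$, the transition from $k$ to $k+1$ is an $\eta$-step. Its gain is $\mathcal F_k$-measurable, and its factor lies in $\beta^{W_k+\mathbb Z}$, where $W_k$ is uniform on $[0,1)$ given $\mathcal F_k$. $\square$

We say that the process is *killed* at time $\zeta$. By (1), the factor equals $\beta^{W_k}$ unless $W_k$ lies in a set of measure $O(\eta)$. For uniform $W$,
$$E(1-M_0\beta^W)^2-1=\frac{M_0(1-\beta)}{\ln(1/\beta)}\Big(\frac{(1+\beta)M_0}{2}-2\Big). \tag{6}$$

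Formally setting $\eta=0$ gives the *limit system* on $\mathbb R\setminus\{0\}$, whose moves are
$$v\to v/(1-\mu),\qquad \beta M(v)<\mu<M(v),\quad \mu\ne1.$$
We call $v$ *resonant* if $\beta M(v)<1<M(v)$.

**Lemma 1:** Let $\beta<1/2$. From any $v\neq0$, the limit system can reach points of arbitrarily small modulus. If $\beta M_0<1$, it can reach a resonant point.

**Proof:** From a resonant point we can reach arbitrarily large $|v|$ in one move, and hence arbitrarily small $|v|$ in two. So suppose that no resonant point can be reached. By induction, the set $E_j$ reached in exactly $j$ moves is connected, and lies in one of the disjoint closed sets $S_-=\{M\le1\}$ and $S_+=\{\beta M\ge1\}$. No path remains in the bounded set $S_-$ forever, since $|v|$ grows geometrically there.

Suppose that $E_j\subset S_+$ and $E_{j+1}\subset S_-$. On $S_+$ we have $(M-1)/(\beta M-1)>2$, so $E_{j+1}$ contains a segment with endpoints $u$ and $2u$. From $u$ there is a move with $\mu<1/2$, and it ends in this segment. Thus $E_{j+2}$ meets $E_{j+1}$, and consequently $E_{i+1}$ meets $E_i$ for all $i>j$. All these sets then lie in $S_-$, which is impossible.

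Hence $E_j\subset S_+$ for all large $j$. There we may always take $\mu>2+c$, which gives a path in $S_+$ tending to $0$. In particular $\beta M_0\ge1$. $\square$

**Theorem 1:** Let $\beta<1/2$ and $AM_0\ne2B$, and let Assumption 1 hold with $\eta$ sufficiently small in terms of the data. Then $P(\zeta<\infty)>0$. If in addition $\beta M_0<1$ or $M_0>4/(1+\beta)$, then $P(\zeta<\infty)=1$.

**Proof:** By (5), we may advance $\zeta$ by at most one so that $\sigma_k\neq0$, $X_k\le C_0$ and $F_k+|\sigma_k|\le C\eta$ for all $k<\zeta$. The number $\eta$ is chosen after all other constants.

While $v$ stays in a compact subset of $\mathbb R\setminus\{0\}$, we have $F'/F=1+O(\eta)$ and $\sigma'/\sigma=1-wM(v)+O(\eta)$. Hence, with probability bounded below, the process is killed or closely follows a given finite path of the limit system. Fix a compact $\mathcal K\subset\mathbb R\setminus\{0\}$ and $v_*>0$. Lemma 1 and compactness give $j_0$ and $c$ such that, given $\mathcal F_k$ with $k<\zeta$ and $v_k\in\mathcal K$:

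- (a) With probability at least $c$, within $j_0$ steps the process is killed or reaches a state with $|v|\le v_*$ and $F\ge F_k/2$.
- (b) If $\beta M_0<1$, it is killed within $j_0$ steps with probability at least $c\sqrt{F_k}$.

To see (b), note that near a resonant point the event $|1-\mu|\le b\sqrt F$ has probability at least $cb\sqrt F$. It gives $|\sigma'|\le C(bF^{3/2}+F^2)$, and so $X'>C_0$ if $b$ is small. Next, (2) and (3) give:

- (c) If $|v_k|$ exceeds a suitable constant and $k+1<\zeta$, then $|v_{k+1}|\le C/|v_k|$ and $\sigma_{k+1}^2/F_{k+1}\ge cX_k$.

*Case 1: $M_0>4/(1+\beta)$.* Take $v_*$ small. Let $Z_k=F_k(v_k^{-2}-v_*^{-2})^+$ for $k<\zeta$, and let $Z_k$ be a large constant for $k\ge\zeta$. For $k+1<\zeta$ we have
$$Z_{k+1}\ge\sigma_{k+1}^2/F_k-F_kv_*^{-2}.$$
Since (6) is positive, $E[Z_{k+1}\mid\mathcal F_k]\ge Z_k+cX_k$ when $k<\zeta$ and $|v_k|\le v_*$. For the other $k<\zeta$ we have $Z_k=0$. Thus $Z_k$ is a bounded submartingale, and the sum of $X_k$ over the $k<\zeta$ with $|v_k|\le v_*$ has finite expectation.

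By (a) and (c), each remaining $X_k$ is at most $C$ times the conditional expectation of the terms of this sum in the next $j_0$ steps, plus $C$ times the probability of being killed in those steps. Hence $E\sum_{k<\zeta}X_k<\infty$. But if $\zeta=\infty$ and $\sum X_k<\infty$, then $\lim F_k>0$ by (5), which contradicts $X_k\ge2F_k$. So $\zeta<\infty$ almost surely.

*Case 2: $M_0\le4/(1+\beta)$ and $\beta M_0<1$.* By Lévy's zero-one law, it suffices to bound the probability of eventual killing from below, uniformly over all states. We count time from the given state.

First suppose that $X_0\le b_1$, where $b_1\ll b_0$ are small constants. Let $N=\lceil b_1F_0^{-1/2}\rceil$. Call an index $k\le N$ *good* if $k<\zeta$ and $X_0+\dots+X_{k-1}\le b_0$. At good indices, $F_k\ge(1-Cb_0)F_0$ and $|v_k|^{\pm1}\le CF_0^{-1/2}$.

If $k+1$ is good and $|v_{k+1}|\ge s$, then (3) and (5) give
$$|1/\mu-1|\le C/s+C\sqrt{F_0}\le C/s.$$
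This has conditional probability at most $C/s$. Hence, for $\nu\in\{1/2,3/2\}$,
$$E[\,|v_{k+1}|^\nu;\ k+1\text{ good}\mid\mathcal F_k]\le C\Gamma_\nu,\qquad \Gamma_{1/2}=1,\quad \Gamma_{3/2}=F_0^{-1/4}.$$
By (6) and Jensen's inequality, $E|1-M_0\beta^W|^\nu<1$. Treating small $|v_k|$ and the remaining values separately, we get, for $b_0$ small,
$$E[\,|v_{k+1}|^{-\nu};\ k+1\text{ good}\mid\mathcal F_k]\le(1-c)|v_k|^{-\nu}+C(1+|v_k|^\nu).$$
Summing these inequalities yields
$$E\sum_{k\text{ good}}(|v_k|^\nu+|v_k|^{-\nu})\le C\big((b_1/F_0)^{\nu/2}+N\Gamma_\nu\big). \tag{7}$$

For $\nu=3/2$, (7) gives $E\sum_{\rm good}X_k^{3/4}\le Cb_1^{3/4}$. So for $b_1$ small, $\sum_{\rm good}X_k>b_0$ has probability at most $1/4$. We may assume $P(\zeta\le N)\le1/4$, and then all $k\le N$ are good with probability at least $1/2$.

For $\nu=1/2$, the right side of (7) is at most $CN$. Hence, for a fixed compact $\mathcal K\subset\mathbb R\setminus\{0\}$, the expected number of good $k$ with $v_k\in\mathcal K$ is at least $N/4$. Summing (b) over these indices gives
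$$j_0P(\zeta<\infty)\ge cN\sqrt{F_0}\ge cb_1.$$

Now suppose that $X_0>b_1$. Then $|v_0|$ is very small or very large, and by (c) we may assume that $Y=F/\sigma^2\le C/b_1$. While $Y$ is bounded, $v^2=FY=O(\eta)$, and (2)-(4) give
$$Y'=\frac{Y-AM_0\mu+B\mu^2}{(1-\mu)^2}+o(1)\qquad(\eta\to0)$$
for $\mu$ bounded away from $1$. For $\beta M_0<\mu<\min\{1,M_0\}$, this affine map is expanding. Its fixed point $(AM_0-B\mu)/(2-\mu)$ varies with $\mu$, because $AM_0\neq2B$.

Fix two such values of $\mu$. One of the two maps carries $Y$ out of $[-1,3/b_1]$ in a bounded number of iterations. So, with probability bounded below, the process is killed or reaches $X=1/Y+F^2Y\le b_1$. This completes Case 2.

It remains to prove the first assertion when $\beta M_0\ge1$, so that $M_0>2$. By (a) and (c), with positive probability the process is killed or reaches small $|v|$. From there a sufficiently long run of steps with $\mu>2+c$ kills it, since $|\sigma|$ grows geometrically. $\square$

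**Theorem 2:** Let $\beta\inf M>1$. There is $v^+>0$ such that, for small $\eta$, every $\eta$-step with $F'>0$ has $|v'|\le v^+$. Moreover:

(i) If $M_0<2$, there is $v^-\in(0,v^+/2)$ such that $\eta$-steps preserve the conditions $F>0$, $v^-\le|v|\le v^+$. For these steps, $F-F'\asymp F^2$.

(ii) If $M_0<4/(1+\beta)$, there are $b>0$ and $\nu>1$ with the following property. Suppose that the transitions are almost surely as in Assumption 1 for as long as $F>0$, $|v|\le v^+$ and $\sigma^2\le bF$. If $F_0>0$ is small and $v^+/2\le|v_0|\le v^+$, then with probability at least $1-CF_0^{\nu-1}$ these conditions hold forever and $(F_k,\sigma_k)\to0$.

**Proof:** Every $\eta$-step has $\mu\ge1+c$. Hence $|\sigma'|\ge c|\mu\sigma|\ge cF$, which gives $v^+$.

(i) For small $|v|$ we have $|1-\mu|\le1-c$. Therefore $|\sigma'|\le(1-c)|\sigma|+CF$ for all $|v|\le v^+$. On the stated region $F-F'\asymp F^2$, so the inequality $|\sigma|\le F/v^-$ is preserved if $v^-$, and then $\eta$, are small.

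(ii) Since (6) is negative, $E|1-M_0\beta^W|^{2\nu}<1$ for some $\nu>1$. Let $Z=\sigma^2/F$. While $Z\le b$ we have $F'\ge(1-Cb-C\eta)F>0$. For small $b$ it follows that
$$E[Z_{k+1}^\nu\mid\mathcal F_k]\le Z_k^\nu+CF_k^\nu,\qquad F_{k+1}^{\nu-1}\le F_k^{\nu-1}-cF_k^\nu .$$
Thus $Z_k^\nu+CF_k^{\nu-1}$, stopped when $Z_k>b$, is a nonnegative supermartingale for a suitable $C$. The maximal inequality gives the probability bound, and the second inequality gives $F_k\to0$. $\square$

The proof shows that $v^\pm$ can be kept fixed when $M(v)/(1+v^2)$ is changed by a uniformly small amount.

## 3. A Structure for the Unguarded Iteration

We consider the problem
$$\min\{f(x)\mid g(x)=0,\ x\ge0\}, \tag{8}$$
where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are $C^\infty$. It has $n-m$ degrees of freedom. Let $T$ be the feasible set, $\Delta$ the set of Kuhn-Tucker points, $J=\partial g/\partial x$, and $p(x)=(\|g(x)\|^2+\|x^-\|^2)^{1/2}$. Sets of problems carry the Whitney $C^\infty$ topology.

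**Assumption 2:**

- (i) For every $x$, $J(x)$ has full row rank and its kernel contains a strictly positive vector.
- (ii) Every $x\in T$ has at least $m$ positive components.
- (iii) The sublevel sets of $f$ on $T$ are bounded. $\square$

Parts (i) and (ii) restate Assumptions 3(iii) and 5 of [7].

A set $I$ of indices of $n-m$ smallest components of $x$ is said to be *selected* at $x$. Its *basis* consists of the remaining columns of $J(x)$. If the basis is nonsingular, the reduced gradient $r$ and the direction $d$ of [7] are defined by
$$\langle r,u_I\rangle=\langle\nabla f,u\rangle\quad\forall u\in\ker J,\qquad d\in\ker J,\quad d_I=-Dr .$$
Here $D$ is diagonal, with entry $1$ where $r^i<0$ and $x^i$ elsewhere.

Let $R$ be the restoration subalgorithm of [7], run to convergence. Besides measurability, we use only two of its properties. Near any point of $T$, we have $R(y)\in T$ and $\|R(y)-y\|\le Cp(y)$. Near a point $z>0$ of $T$ at which all selected bases are singular, the subalgorithm iterates the Newton map $\mathcal N(y)=y-J(y)^+g(y)$, where $J^+$ is the pseudoinverse.

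**Unguarded Algorithm**

*Parameters:* $\alpha,\beta\in(0,1)$, $\lambda_s>0$.

*Data:* $x_0\in T$ and $U_0,U_1,\ldots\in[0,1)$.

*Step 0:* Set $k=0$.

*Step 1:* Set $x=x_k$ and choose a selected $I$ by any fixed measurable rule. If its basis is nonsingular, compute $d$ as above. Otherwise let $d$ be the projection of $-\nabla f(x)$ on $\{d\mid J(x)d=0,\ x+d\ge0\}$.

*Step 2:* Set $\phi=\langle\nabla f(x),d\rangle$ and $\lambda=\lambda_s\beta^{U_k}$.

*Step 3:* If $f(x+\lambda d)-f(x)>\alpha\lambda\phi$, go to step 5.

*Step 4:* If $y=R(x+\lambda d)$ exists in $T$, $\|y-x-\lambda d\|\le\lambda\|d\|/2$, and $f(y)-f(x)\le\alpha\lambda\phi$, set $x_{k+1}=y$, increase $k$ by one and go to step 1.

*Step 5:* Replace $\lambda$ by $\beta\lambda$ and go to step 3. $\square$

For $U_k=0$ this is the exact-restoration form of the method of [7] without its guard, apart from the handling of ties and the rejection of long restorations. Neither difference affects our counterexamples. The algorithm is *randomized* if the $U_k$ are independent and uniform. We write $\ell=\lambda\|d\|$.

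**Lemma 2:** Near a point $z$ as above, $R$ is $C^1$, and
$$R(y)=\mathcal N(y)+O(\|g(y)\|^2),\qquad R'(y)=\Pi(y)+O(\|g(y)\|),$$
where $\Pi(y)$ is the orthogonal projector on $\ker J(y)$.

**Proof:** We have $g(\mathcal Ny)=O(\|g(y)\|^2)$ and $\mathcal N'=\Pi+O(\|g\|)$. Hence $(\mathcal N'(\mathcal Ny)-\mathrm{Id})\mathcal N'(y)=O(\|g(y)\|)$. The derivatives $G_j$ of the iterates $\mathcal N^j$ therefore satisfy $\|G_{j+2}-G_{j+1}\|\le C\|g(\mathcal N^jy)\|\,\|G_j\|$. They converge uniformly, and both estimates follow. $\square$

**Lemma 3:** Let $z\in T$ and $c>0$. There is $\delta>0$ such that the iteration from any $x\in T$ near $z$ reduces $f$ by at least $\delta$, provided that $\|d\|\ge c$, $|\phi|\ge c\|d\|$, and $x+\lambda d\ge0$ for $\ell\le c$.

**Proof:** For $\ell\le c$ we have $p(x+\lambda d)=O(\ell^2)$. Hence all tests are passed when $\ell$ is below a constant $\ell_0$. The accepted step has $\ell\ge\beta\min\{\ell_0,\lambda_sc\}$, and reduces $f$ by at least $\alpha c\ell$. $\square$

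For the rest of this section, $n-m=2$. Suppose that $I$ is selected at $z\in T$ and has a singular basis. By Assumption 2(i), the map $u\mapsto u_I$ has rank one on $\ker J(z)$. Its singular value decomposition gives smooth orthonormal frames $e_1,e_2$ of $\ker J(x)$ and $a_1,a_2$ of $\mathbb R^2$, near $z$, such that
$$(e_1)_I=\tau a_1,\qquad (e_2)_I=sa_2,\qquad s>0,\quad\tau(z)=0.$$
The basis determinant is $\tau$ times a nonvanishing smooth function. With $f_j=\langle\nabla f,e_j\rangle$, we have for $\tau\neq0$
$$r=\frac{f_1}{\tau}a_1+\frac{f_2}{s}a_2,\qquad d=-\frac{\langle Dr,a_1\rangle}{\tau}e_1-\frac{\langle Dr,a_2\rangle}{s}e_2. \tag{9}$$
We call $z$ *pseudo-stationary* if also $f_1(z)=0$.

Let $z$ be pseudo-stationary, with $z>0$ and $z\notin\Delta$, so that $f_2(z)\ne0$. The function $r\mapsto\langle Dr,r\rangle$ is strongly convex, with Lipschitz gradient $2Dr$. Its minimizer $q(x)$ on the line $(f_2/s)a_2+\mathbb Ra_1$ is Lipschitz in $x$. Define
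$$F=f-f(z),\qquad \sigma=f_1-\tau\langle q,a_1\rangle,\qquad \rho=\sigma/\tau,\qquad P=\langle Dr,a_1\rangle .$$
Then $r=q+\rho a_1$, and
$$P/\rho\asymp1,\qquad|\phi|=\langle Dr,r\rangle\asymp1+\rho^2,\qquad d=-(P/\tau)e_1+O(|\phi|)e_2. \tag{10}$$
Regarding $\rho=1/\xi$ as a free variable, let
$$\Psi_x(\xi)=\frac{|\phi|}{\rho P}=\frac{\langle D(a_1+\xi q),a_1+\xi q\rangle}{\langle D(a_1+\xi q),a_1\rangle},\qquad\Psi_x(0)=1. \tag{11}$$
This function is continuous in $(x,\xi)$, and $\Psi_x(\xi)\asymp1+\xi^2$.

Since $\tau(z)=0$, the functions $F,\sigma,\tau$ agree on $T$ with linear forms $F_*,\sigma_*,\tau_*$ in the tangential part of $x-z$, up to $O(\|x-z\|^2)$. At $z$, let
$$L_0=\sigma_*(e_1),\quad L_1=f''(e_1,e_1),\quad L_2=L_1-\langle\nabla f,J^+g''(e_1,e_1)\rangle,\quad L=\max\{L_1,L_2\}.$$
If $L_0\neq0$, we can write $\tau_*=aF_*+\kappa\sigma_*$, where $\kappa=\tau_*(e_1)/L_0$.

**Assumption 3:**

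- (i) If a selected $I$ has a singular basis at $z\in T$, then $z\notin\Delta$ and $z_I\neq0$.
- (ii) At each pseudo-stationary $z$, we have $z>0$, only one $I$ is selected, the forms $\sigma_*,\tau_*$ are independent, and
$$L_0L\ne0,\qquad L_0\Psi_z(\kappa)\ne L_2,\qquad 2(1-\alpha)L_0\Psi_z(\kappa)\ne3L .$$
- (iii) The value of $f$ at a pseudo-stationary point is taken at no other pseudo-stationary or Kuhn-Tucker point. $\square$

**Proposition 1:** There is a residual set of problems on which Assumption 2 implies Assumption 3.

**Proof:** The violations are semialgebraic conditions on 2-jets of $(f,g)$, or on pairs of jets. By the jet and multijet transversality theorems [3, Ch. II], a residual set of maps avoids such conditions when their codimension exceeds $n$, respectively $2n$.

The Kuhn-Tucker conditions have codimension at least $n$. So do the conditions $g=0$, $\tau=0$, $f_1=0$, and the conditions $g=0$, $z_I=0$. A violation of (i), of (iii), or of the first two parts of (ii) imposes one further independent equation.

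For the rest of (ii), fix the 1-jet. The number $\tau_*(e_1)$ is a nonzero multiple of $\langle\psi,g''(e_1,e_1)\rangle$, where $\psi$ is a left null vector of the basis. So we may assume that it is nonzero. Adding $t\langle e_1,x-z\rangle\langle e_2,x-z\rangle$ to $f$ changes $\sigma_*(e_2)$ by $t$ and leaves $\sigma_*(e_1)$ fixed. Hence dependence of $\sigma_*,\tau_*$ occurs for just one $t$.

Adding $t\langle e_1,x-z\rangle^2/2$ to $f$ adds $t$ to $L_0,L_1,L_2,L$. On each interval where $D$ is constant, (11) is a quadratic without real zeros divided by an affine function. So $\Psi_z$ is affine on no interval, and neither is $L_0\mapsto L_0\Psi_z(\tau_*(e_1)/L_0)$. The displayed conditions therefore fail for only finitely many $t$. $\square$

In the next two propositions, Assumptions 2 and 3 are in force.

**Proposition 2:** If $z\in T\setminus\Delta$ is not pseudo-stationary, then the iterations from points near $z$ reduce $f$ by at least a fixed $\delta>0$.

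**Proof:** We verify the hypotheses of Lemma 3. The gradient projection direction is continuous and nonzero near $z$ [7]. It satisfies $|\phi|\ge\|d\|^2$ and $x+d\ge0$.

A set $I$ selected near $z$ is selected at $z$, so its basic variables are bounded away from zero. The other variables remain nonnegative while $\lambda\|r\|\le1$. If the basis is nonsingular at $z$, then $r$ and $d$ are continuous and $\phi(z)<0$, which suffices.

If the basis is singular at $z$, then $f_1(z)\neq0$. The vector $a_1(z)$ is orthogonal to a positive vector, so both its components are nonzero. Since $z_I\ne0$, (9) gives $|\phi|\asymp\|d\|\asymp\tau^{-2}$ and $\|r\|\le C\|d\|$, which again suffices. $\square$

**Proposition 3:** Let $z$ be pseudo-stationary. There is $K$ such that every $\eta>0$ admits a neighborhood $V$ of $z$ with the following property. If $x$ and its successor $x'$ lie in $V$ and $F(x)>0$, then $L>0$, and:

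(i) if $L_0<0$, then $|\sigma(x')|\ge(1+c)|\sigma(x)|>0$;

(ii) if $L_0>0$, the transition is an $\eta$-step for the data
$$M(v)=2(1-\alpha)\frac{L_0}{L}\Psi_z(av+\kappa),\qquad A=\frac{L}{2(1-\alpha)L_0^2},\qquad B=\frac{L_2}{2L_0^2}. \tag{12}$$
Its gain depends only on $x$, and its factor has the form $\lambda/\bar\lambda(x)$.

**Proof:** We let $V$ shrink to $z$. The decrease in $f$ is then $o(1)$. By Lemma 3 and (10), the step is a reduced gradient step with $|\phi|/\|d\|=o(1)$. Hence $\sigma\ne0$ and $d=-(P/\tau)(e_1+o(1))$.

Also $\ell\le2\|x'-x\|=o(1)$, so $\lambda=o(1)$, and $\lambda/\beta$ was tried and rejected. By Lemma 2, for trial steps of length $o(1)$,
$$f(x+\lambda d)-f(x)=\lambda\phi+\tfrac12(L_1+o(1))\ell^2,$$
$$f(R(x+\lambda d))-f(x)=\lambda\phi+\tfrac12(L_2+o(1))\ell^2,$$
and the restoration moves the point by $O(\ell^2)$. It follows that $L>0$, and that (1) holds for
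$$w=\lambda/\bar\lambda,\qquad\bar\lambda=\frac{2(1-\alpha)|\phi|}{L\|d\|^2}.$$
Define
$$\hat M=-\bar\lambda\,\sigma_*(d)/\sigma=(1+o(1))\,2(1-\alpha)(L_0/L)\,\Psi_x(\tau/\sigma).$$
We have $\|x-z\|\asymp F+|\sigma|$. Hence $\tau/\sigma=av+\kappa+o(1+|v|)$, where $a\neq0$. This gives $|\hat M|\asymp1+v^2$, and (2) when $L_0>0$.

For $\mu=w\hat M$ we have $|\mu\sigma|=(|L_0|+o(1))\ell$ and $|\mu\sigma|\ge c\|x-z\|$. Therefore
$$\sigma(x')=\sigma+\lambda\sigma_*(d)+O(\ell^2+\|x-z\|^2)=(1-\mu)\sigma+O((\mu\sigma)^2).$$
This is (3). It also gives (i), since $\mu\le-c$ when $L_0<0$. Finally, (4) follows from the second expansion above and the identity $\lambda|\phi|=L\ell^2/(2(1-\alpha)w)$. $\square$

## 4. The Thresholds for Two Degrees of Freedom

**Theorem 3:** Let $n-m=2$, let Assumptions 2 and 3 hold, and start the randomized algorithm at any $x_0\in T$. The event that all accumulation points of $\{x_k\}$ lie in $\Delta$ has probability one if $\beta\le1/3$, and positive probability if $\beta<1/2$.

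**Proof:** The pseudo-stationary points form a closed set, and they are isolated by Assumption 3(ii). So only finitely many lie in the initial sublevel set. By Proposition 2 and Assumption 3(iii), an unsuccessful run converges to one of them, say $z$, and has $F(x_k)>0$ for all $k$.

Take an open $V$ as in Proposition 3. Given $k_0$, let $\zeta$ be the first $k\ge k_0$ with $x_k\notin V$ or $F(x_k)\le0$. If $L<0$ or $L_0<0$, then $\zeta<\infty$. Otherwise Assumption 1 holds, and Assumption 3(ii) says that $AM_0\neq2B$ and $M_0\ne3$.

If $\beta\le1/3$, then $1/\beta\ge3\ge4/(1+\beta)$. Hence $\beta M_0<1$ or $M_0>4/(1+\beta)$. By Theorem 1, $\zeta<\infty$ almost surely for every $k_0$, so $P(x_k\to z)=0$.

Now let $\beta<1/2$. If failure has positive probability, choose the pseudo-stationary $z$ of least cost with $P(x_k\to z)>0$. By compactness, Proposition 2 and Assumption 3(iii), there is $\delta>0$ such that every iteration from a point $x\notin V$ with $0\le F(x)<\delta$ reduces $f$ by at least $\delta$.

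Choose $k_0$ so that the event $x_{k_0}\in V$, $0<F(x_{k_0})<\delta$ has positive probability. By Theorem 1, it is followed with positive probability by $\zeta<\infty$, and then $F(x_{\zeta+1})\le0$. By the choice of $z$, almost all such runs are successful. $\square$

We now show that both constants are sharp. Note that every nonempty open set of problems meets the residual set of Proposition 1.

**Theorem 4:** Let $\alpha\in(0,1)$, $\lambda_s>0$ and $\beta>1/3$. There is a nonempty open set of problems with $n=4$, $m=2$, each satisfying Assumption 2 and having a point $z\in T\setminus\Delta$, such that:

(i) For every $\delta>0$, the randomized algorithm converges to $z$ with probability at least $1-\delta$ from all points of a nonempty open subset of $T$.

(ii) If $\beta>1/2$, then from all points of a nonempty open subset of $T$, and for every sequence $\{U_k\}$, we have $\|x_k-z\|\asymp1/k$ as $k\to\infty$.

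**Proof:** Introduce orthonormal coordinates $y$ by
$$(x^1,x^2)=(1,1)+y_1(\tfrac45,-\tfrac35)+y_2(\tfrac35,\tfrac45),\qquad x^3=2+y_3,\qquad x^4=3+y_4,$$
and let
$$f=\tfrac12(y_2+y_4+y_3^2),\qquad g^1=y_1-y_2y_3,\qquad g^2=y_4-y_2-\chi y_3^2 .$$
Multiply the quadratic terms of $g$ by a cutoff function which equals $1$ near $0$ and is scaled to a small ball. Then $g$ is uniformly $C^1$-close to its linear part.

The kernel of that part contains $y=(0,1,1,1)$, which is positive in the $x$ coordinates. On $T$ we have $x^4>0$ and $(x^1,x^2)\ne0$, and $f$ is coercive on the orthant. Thus Assumption 2 holds, and it persists under uniformly $C^3$-small perturbations.

Let $z$ be the point $y=0$, where $I=\{1,2\}$. Near $z$ on $T$, $f=y_2+(1+\chi)y_3^2/2$. At $z$, the vector $e_1$ points along the $y_3$ axis, $D$ is the identity, $q=a_2$, and $\nabla f$ is tangent to $T$. Hence
$$F_*=\tau_*=y_2,\qquad\sigma_*=(1+\chi)y_3,\qquad L_1=L_2=1,\qquad\Psi_z(\xi)=1+\xi^2,$$
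and (12) becomes
$$M(v)=\theta(1+v^2),\qquad\theta=2(1-\alpha)(1+\chi).$$
Since $\beta>1/3$, we can choose $\chi$ so that $1/\beta<\theta<4/(1+\beta)$. If $\beta>1/2$, we also require $\theta<2$.

The point $z$ is a nondegenerate zero of $(g,\tau,f_1)$, so it persists under small perturbations. Since $D$ stays close to the identity, $M(v)/(1+v^2)$ stays uniformly close to $\theta$. We take the open set of nearby problems with $0<|\kappa|$ small. When $\beta>1/2$, this includes $|\kappa|<|a|v^-$.

Let $x$ be near $z$, with $F>0$, $|v|\le v^+$ and $\tau\ne0$. By (10) and (11), $|\phi|/\|d\|\le\Psi_x(\tau/\sigma)|\sigma|$ is small. So $d$ is nearly parallel to $e_1$, and the second derivative of $f$ in the direction $d/\|d\|$ is at least $1/2$ everywhere. Step 3 therefore rejects all $\ell>4|\phi|/\|d\|$. Thus the successor is also near $z$, and Proposition 3 shows that the transition is an $\eta$-step.

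It remains to exclude $\tau=0$. If $v^-\le|v|\le v^+$, then $\tau/\sigma=av+\kappa+o(1)\ne0$, so (ii) follows from Theorem 2(i). In the randomized case, the accepted $\lambda$ has no atoms. By Lemma 2 and $\tau_*(e_1)=\kappa L_0\neq0$, the function $\lambda\mapsto\tau(R(x+\lambda d))$ is strictly monotone for small $\ell$. So $\tau$ almost surely never vanishes, and (i) follows from Theorem 2(ii).

In both cases we start where $F>0$ is small, $\tau\ne0$ and $v^+/2<|v|<v^+$. $\square$

## 5. Jamming for All Parameter Values

With more degrees of freedom, two bases can compete. Each draws the iterate toward the floor of its own valley, and the iterate stays between the two. No value of $\beta$ then helps.

We also treat the implementable algorithm of [7] with its guard removed, that is, with $\tilde Y=Y$ in the notation of that paper. We need the following features of it:

- A trial point which passes the first Armijo test is restored only until $p\le\varepsilon$.
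- The result is accepted only if it reduces $f$ by at least $\gamma\varepsilon$.
- If no point is accepted, $\varepsilon$ is reduced and the restoration of the current point is continued.

**Theorem 5:** Let the parameters of the two algorithms be arbitrary. There is a nonempty open set of problems with $n=6$, $m=2$, each satisfying Assumption 2 and having a point $z\in T$, with the following property. Every sufficiently small closed ball $V$ about $z$ is disjoint from $\Delta$ and contains an open set $\mathcal O$, which meets $T$, such that:

(i) From any $x_0\in\mathcal O\cap T$, and for every sequence $\{U_k\}$, the Unguarded Algorithm satisfies $\|x_k-z\|\asymp1/k$ as $k\to\infty$.

(ii) From any point of $\mathcal O$, the iterates of the unguarded implementable algorithm remain in $V$.

**Proof:** *The problems.* Let $x=(1,1,1,3,3,4)+y$, $\tau_1=y_3$ and $\tau_2=200y_2-917y_3$. For small $\vartheta>0$, let
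$$g^1=y_4-y_1-y_2-\tau_1y_6+\tfrac12\vartheta y_6^2,\qquad g^2=y_5+y_1-y_2-\tau_2y_6,$$
$$f=5y_2+y_3+\tfrac12y_6^2+\vartheta^{-2}g^1 .$$
Cut off the quadratic terms of the constraints as before, but not those of $f$. Add to $f$ a smooth convex function which vanishes near $0$ and grows like $\|y\|^4$. The kernel of the linear part of $g$ contains $(1,2,1,3,1,1)$, and on $T$ we have $x^4>0$ and $x^1+x^5>0$. So Assumption 2 holds and persists under uniformly $C^3$-small perturbations.

Use $y_1,y_2,y_3,y_6$ as coordinates on $T$, and let $h=x^4-x^5$. The functions $h$, $\partial_6f$, $\partial_6x^4$, $\partial_6x^5$ on $T$ have the independent linear parts $2y_1$, $y_6$, $\tau_1-\vartheta y_6$, $\tau_2$. Their common zero $z$ therefore persists, and we recenter $y$ there. No point near $z$ is in $\Delta$, since $z>0$ and $\partial_3f$ is close to $1$.

Below, the constants in $O(\cdot)$ do not depend on $\vartheta$. The perturbation, the neighborhood of $z$ and the number $t_0$ are taken small after $\vartheta$ is fixed.

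*An invariant region.* Let
$$t=y_3,\qquad u=5-y_2/t,\qquad\tilde u=u+y_1/t,\qquad\omega=\tau_2/t=83-200u,$$
$$\rho=y_6/t,\qquad\tilde\rho=\rho+h/(\omega t^2).$$
Let $\mathcal W$ be the set of points of $T$ near $z$ at which
$$0<t<t_0,\qquad|h|<C_1\vartheta t^2,\qquad\tfrac43<\tilde\rho<\tfrac52,\qquad u<\tfrac25,\qquad\tilde u>\tfrac3{10}. \tag{13}$$
This set is nonempty and open in $T$. On it, $\|y\|\asymp t$ and $y_1=O(\vartheta)t$. Up to $O(\vartheta)$, we have $\tilde u=u$, $\tilde\rho=\rho$ and $3\le\omega\le23$.

The selected set is $I_j=\{1,2,3,3+j\}$, with $j=1$ for $h<0$, $j=2$ for $h>0$, and either for $h=0$. Put $\rho_1=\rho$ and $\rho_2=\rho/\omega$, and take upper signs for $j=1$. Up to $O(\vartheta)$, we find $r=(\mp\rho_j,\,5-\rho_j,\,1,\,\rho_j)$ and $D=\mathrm{diag}(1,1,1,3)$, and hence
$$d_1=\pm\rho_j,\qquad d_2=\rho_j-5,\qquad d_3=-1,\qquad\tau_jd_6=5(1-\rho_j). \tag{14}$$
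Also $d_4,d_5=O(1)$ and $|\phi|\asymp1$. Up to $O(\vartheta)$, we have $\rho_1\ge4/3$ and $\rho_2\le5/6$. Thus $\|d\|\asymp1/t$, and $d$ is nearly parallel to the $y_6$ axis.

The second derivative of $f$ in the direction $d/\|d\|$ is therefore at least $1/(2\vartheta)$ everywhere. The first Armijo test forces
$$\lambda\le C\vartheta t^2,\qquad\text{so that}\qquad x'-x=\lambda d+O(\ell^2)=\lambda d+O(\vartheta\lambda). \tag{15}$$
From (14), the derivatives along $d$ are as follows, up to $O(\vartheta)$.

| | $j=1$ | $j=2$ |
|---|---|---|
| $\dot h$ | $2\rho+5(\omega-1)(\rho-1)$ | $-2\rho/\omega-5(1-1/\omega)(1-\rho/\omega)$ |
| $t^2\dot{\tilde\rho}$ | $(5-3\rho)/\omega$ | $(5-2\rho-5\rho/\omega)/\omega^2$ |
| $t\dot u$ | $u-\rho$ | $u-\rho/\omega$ |
| $t\dot{\tilde u}$ | $\tilde u$ | $\tilde u-2\rho/\omega$ |

By (15), the same table gives the actual increments divided by $\lambda$, again up to $O(\vartheta)$. In particular, $\tilde\rho$, $u$ and $\tilde u$ change by $O(\vartheta)$ in one step. For both values of $j$, each moves strictly inward when it is within a fixed distance of its bound in (13):

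- At $\rho=4/3$ both entries are positive, since $7/3-20/(3\omega)\ge1/9$. At $\rho=5/2$ both are negative.
- At $u=2/5$ we have $\omega=3$ and $\rho/\omega\ge4/9>2/5$.
- At $\tilde u=3/10$ we have $\omega=23$ and $2\rho/\omega\le5/23<3/10$.

Finally, $h$ changes by at most $C\vartheta t^2$, and we take $C_1$ much larger than this $C$. If $|h|\ge C_1\vartheta t^2/2$, the selected $j$ reduces $|h|$ by at least $c\lambda$, while the bound on $|h|$ shrinks by only $O(t\lambda)$. Since $t'=t-\lambda(1+O(\vartheta))>0$, the set $\mathcal W$ is invariant.

*Proof of (i).* All tests are passed when $\lambda\le c(\vartheta)t^2$. Hence $t-t'\asymp t^2$, which gives $t_k\asymp1/k$.

*Proof of (ii).* For a possibly infeasible iterate $x$, let $\hat x=R(x)$ and $t=t(\hat x)$. We claim that the open set
$$\mathcal O=\{x\text{ near }z\mid\hat x\in\mathcal W,\ p(x)<C_2\vartheta t^2\}$$
is invariant, if $C_2$ is large in terms of $\gamma$ and $C_1$ is much larger than $C_2$.

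Continuing the restoration leaves $\hat x$ unchanged and reduces $p$. Since $\|x-\hat x\|=O(C_2\vartheta t^2)$, both bases are nonsingular at $x$, and (14) and the bound on $\lambda$ remain valid. Moreover, $h(x)$ has the sign of $h(\hat x)$ whenever $|h(\hat x)|\ge C_1\vartheta t^2/2$. By Lemma 2,
$$R(x+\lambda d)-R(x)=\lambda d+O(\ell^2+\ell p(x))=\lambda d+O(\vartheta\lambda).$$
The preceding argument therefore shows that an accepted point $x'$ has $R(x')\in\mathcal W$.

If at least one Newton step was applied to $x+\lambda d$, then $p(x')=O(t^4)$. Otherwise $x'=x+\lambda d$, and convexity of $f$ along the line gives
$$\gamma p(x')\le\gamma\varepsilon\le f(x)-f(x')\le\lambda|\phi|\le C\vartheta t^2 .$$
In either case $x'\in\mathcal O$. Since $\mathcal O\subset V$ for small $t_0$, the proof is complete. $\square$

## REFERENCES

[1] A. Asl and M. L. Overton, "Analysis of the Gradient Method with an Armijo-Wolfe Line Search on a Class of Nonsmooth Convex Functions," Optimization Methods and Software, vol. 35, 2020; arXiv:1711.08517.

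[2] R. H. Byrd, M. Marazzi and J. Nocedal, "On the Convergence of Newton Iterations to Non-Stationary Points," Mathematical Programming, vol. 99, 2004.

[3] M. Golubitsky and V. Guillemin, Stable Mappings and Their Singularities, Springer, 1973.

[4] Z. Kalousek, "Steepest Descent Method with Random Step Lengths," Foundations of Computational Mathematics, vol. 17, 2017.

[5] D. G. Luenberger, Introduction to Linear and Nonlinear Programming, Addison-Wesley, 1973.

[6] W. F. Mascarenhas, "On the Divergence of Line Search Methods," Computational and Applied Mathematics, vol. 26, 2007.

[7] H. Mukai and E. Polak, "On the Implementation of Reduced Gradient Methods," in Optimization Techniques (Proc. 7th IFIP Conference), Springer, 1976.

[8] M. Raydan and B. F. Svaiter, "Relaxed Steepest Descent and Cauchy-Barzilai-Borwein Method," Computational Optimization and Applications, vol. 21, 2002.

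[9] A. Wächter and L. T. Biegler, "Failure of Global Convergence for a Class of Interior Point Methods for Nonlinear Programming," Mathematical Programming, vol. 88, 2000.

[10] P. Wolfe, "On the Convergence of Gradient Methods under Constraint," IBM Journal of Research and Development, vol. 16, 1972.

[11] W. I. Zangwill, Nonlinear Programming: A Unified Approach, Prentice-Hall, 1969.
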